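# On the Capacity-Distortion Function of Integrated Sensing and Communication with Underspread Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated sensing and communication (ISAC) problem is studied for a state with memory. A single-antenna codeword is sent over an AWGN link. Its echo is used to estimate, under squared error, a stationary Gaussian target whose scattering function is continuous and positive on a finite union $\Omega$ of Doppler intervals. The tradeoff is governed by the difference set $\Delta=\Omega-\Omega$, over which we give a reverse water-filling formula. As $|\Delta|\to0$, under regularity conditions on the shape and strength of the target, the formula is exact up to $o(|\Delta|)$. This holds uniformly in the SNR, outside an arbitrarily small fraction of the distortion range next to its minimum. For flat fading, and for targets that fit in a delay-Doppler rectangle of area $1/8$, the whole curve is determined to within a constant independent of the SNR. For these targets, optimal sensing costs exactly $|\Delta|/2$ degrees of freedom.

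## I. Introduction

A radar target persists from one symbol to the next, and a good estimator uses this by processing many echoes together. When the probing signal also carries data, the estimation error therefore depends on correlations within the codeword, that is, on its ambiguity function. This paper asks how much rate must be given up to control these correlations.

For i.i.d. states, the capacity-distortion function was found in [1] for estimation at the receiver and in [2] for estimation at the transmitter. In both cases the sensing requirement reduces to a cost on single input symbols.

Chen, Oechtering, Skoglund and Luo [3] removed the i.i.d. assumption and gave information-spectrum formulas for general states and channels. They noted that these formulas are hard to compute. For ergodic fading they fixed a symbolwise estimator and obtained an expression that depends only on the marginal law of the fading [3, Sec. VI-B]. States with memory were also studied in [4]–[6], through multi-letter expressions and bounds.

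Another line of work concerns Gaussian block fading. Xiong et al. [7] identified the deterministic-random tradeoff. They found the high-SNR capacity at the sensing-optimal point, whose pre-log is $1-1/(2T)$ for one antenna and coherence time $T$, and gave bounds on the rest of the curve. Optimality conditions and a numerical algorithm were given in [8]. For OFDM, a constraint on the integrated sidelobe level reduces to a fourth-moment constraint [9]. It was shown in [10] that i.i.d. symbols on an orthonormal basis cannot attain the minimum sidelobe level throughout a two-dimensional delay-Doppler region.

In this paper, we consider a stationary Gaussian target with delay and Doppler spread, and optimize over all codes and all estimators. There are three results.

- An explicit water-filling formula bounds the capacity from above, up to a stated error, at every SNR and distortion, provided $|\Delta|<1/2$ or the fading is flat.
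- For regular targets with $|\Delta|\to0$, the formula gives the rate loss to first order, except next to the minimum distortion.
- For flat fading, and for targets inside a rectangle of area $1/8$, the whole curve is found to within a constant. The pre-log at the sensing-optimal point is $1-|\Delta|/2$.

The last result extends to the complex version of the fading model in [3]. It shows that, once the estimator is optimized, no formula in terms of the marginal law can hold.

The water-filling formula is what one would get if the ambiguity sidelobes were independent Gaussians. A heuristic of this kind goes back to Golay [11]. Our converse replaces it by an anti-concentration inequality for linearly many quadratic forms. The hypothesis of that inequality, and the Fourier integral it starts from, appear in work of Barvinok and Rudelson [12]. Its proof is inspired by Barthe's transport proof of the Brascamp–Lieb inequality [13]. The first coding scheme imitates the Föllmer drift [14]. The second uses the fact, familiar from [15], that a chirp separates delay-Doppler shifts.

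The rest of the paper is organized as follows. Section II gives the model and Section III the results. Sections IV–VI prove the three theorems, and Section VII gives examples.

## II. Models and Definitions

### A. Notations

Logarithms are natural. We write $\gamma$ for the law $\mathcal{CN}(0,I_n)$ and $\mathrm{KL}$ for relative entropy. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. The letter $c$ denotes constants that may change from line to line. The delay-Doppler plane is $\mathbb Z\times(\mathbb R/\mathbb Z)$, with points $\lambda=(l,\nu)$. Integrals and areas $|\cdot|$ use counting measure in $l$ and Lebesgue measure in $\nu$.

### B. Models

**Definition 1.** A *target* is a scattering function $f$ that is continuous and positive on a set $\Omega$ and zero elsewhere. Here $\Omega$ is a nonempty finite union of sets $\{l\}\times J$, with $0\le l<L$ and $J$ a closed interval of positive length. The state consists of $L$ independent stationary circular Gaussian processes $(S_{t,l})_t$ with spectral densities $f(l,\cdot)$. The case $L=1$ is *flat fading*.

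The channel output and the echo are
$$Y_t=\sqrt P\,X_t+N_t,\qquad Z_t=\sum_{l=0}^{L-1}S_{t,l}X_{t-l}+N'_t,\qquad 1\le t\le n. \tag{1}$$
The noises are independent $\mathcal{CN}(0,1)$, and $X_t=0$ for $t\le0$. The sensing SNR is absorbed in $f$.

**Definition 2.** A code maps a uniform message $M$ to a codeword $X$ with $\|X\|^2\le n$. The decoder observes $Y$. The estimator observes $(M,Z)$ and incurs the distortion $d_n=\sum_{t,l}|S_{t,l}-\hat S_{t,l}|^2$. A pair $(R,D)$ is achievable under the *average* criterion if there are codes of asymptotic rate at least $R$ and vanishing error probability with $\limsup\mathbb E d_n/n\le D$. The *maximal* criterion instead requires $\text{p-}\limsup d_n/n\le D$, the limit superior in probability.

By Lemma 1 below, the two criteria give the same supremum of rates, denoted $C(D)$. Put
$$\Delta=\Omega-\Omega,\qquad \alpha=|\Delta|,\qquad k=\frac f{1+f},\qquad \rho=\frac P{1+P},$$
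$$w(\lambda)=\frac12\int k(\lambda')k(\lambda'+\lambda)\big(k(\lambda')+k(\lambda'+\lambda)\big)\,d\lambda',$$
$$D_{\min}=\int k,\qquad D_{\rm G}=D_{\min}+\int w .$$
Note that $w\le|\Omega|\le\alpha$ and $\int w=\int k\int k^2\le\alpha^2$.

Let $\Omega_n$ be the set of points of $\Omega$ with $n\nu$ an integer. Let $\Delta_n=\Omega_n-\Omega_n$ and $m=|\Delta_n|$, so that $m/n\to\alpha$. Let $N_n(\delta)$ count the pairs in $\Omega_n^2$ with difference $\delta$.

**Definition 3.** A target is *$\kappa$-regular* if $f\ge1/\kappa$ on $\Omega$ and
$$\Lambda(\Omega):=\limsup_{n\to\infty}\frac1{|\Omega_n|}\sum_{\lambda\in\Omega_n}\Big(\sum_{\lambda'\in\Omega_n}\frac1{N_n(\lambda-\lambda')}\Big)^2\le\kappa .$$

Appendix B shows that $\Lambda$ is always finite, and is at most an absolute constant for rectangles. Since $\sum_{\lambda,\lambda'}1/N_n(\lambda-\lambda')=m$, the Cauchy–Schwarz inequality gives $\alpha\le\sqrt\Lambda\,|\Omega|$.

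### C. The Cyclic Model

Define unitary matrices by $(U_\lambda x)_t=e^{2\pi\mathrm i\nu t}x_{t-l}$, with indices modulo $n$. Then $\operatorname{tr}U_\lambda^*U_{\lambda'}=n\mathbf 1\{\lambda=\lambda'\}$. Up to phases, $U_\lambda U_{\lambda'}=U_{\lambda+\lambda'}$ and $U_\lambda^*=U_{-\lambda}$.

Let $\Phi_x$ have columns $U_\lambda x/\sqrt n$ for $\lambda\in\Omega_n$. Let $F$ and $K$ be the diagonal matrices of $f$ and $k$ on $\Omega_n$, and put
$$\operatorname{mmse}_n(x)=\operatorname{tr}(F^{-1}+\Phi_x^*\Phi_x)^{-1}.$$

**Lemma 1.** *Under either criterion, $(R,D)$ is achievable if and only if there are random vectors $X\in\mathbb C^n$ with*
$$\mathbb E\|X\|^2\le n,\qquad I(X;Y)\ge nR-o(n),\qquad \mathbb E\operatorname{mmse}_n(X)\le nD+o(n).$$
*In the "only if" direction one may take $\|X\|^2\le n$ surely. That direction also holds when $X_t$ may depend on past echoes.*

The proof is in Appendix A. In particular, feeding the echo back to the encoder does not change $C(D)$.

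Let $\mathcal H$ be the real space of Hermitian matrices in the span of $\{U_\lambda:\lambda\in\Delta_n\}$. We use the following orthonormal basis $H_0=I/\sqrt n,H_1,\dots,H_{m-1}$. Each pair $\{\lambda,-\lambda\}$ contributes $(U_\lambda+U_\lambda^*)/\sqrt{2n}$ and $\mathrm i(U_\lambda-U_\lambda^*)/\sqrt{2n}$. If $\lambda=-\lambda$, it contributes one Hermitian multiple of $U_\lambda$. Write $\pm\lambda_j$ for the label of $H_j$. The average of $H_j^2$ over a pair is $I/n$, so
$$\sum_jH_j^2=\frac mn I. \tag{2}$$
The real numbers $Q_j(x)=x^*H_jx-\operatorname{tr}H_j$ are the centered and normalized values of the ambiguity function on $\Delta_n$. Under $\gamma$ they have mean zero and variance one.

Put $B(x)=K^{1/2}(\Phi_x^*\Phi_x-I)K^{1/2}\succeq-K$. Then $\operatorname{mmse}_n(x)=\operatorname{tr}K(I+B)^{-1}$, which gives
$$\operatorname{mmse}_n(x)=\operatorname{tr}K-\Big(\frac{\|x\|^2}n-1\Big)\operatorname{tr}K^2+e(x),\qquad e(x)=\operatorname{tr}KB^2(I+B)^{-1}\ge0. \tag{3}$$
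Since $\operatorname{tr}K/n\to D_{\min}$, no distortion below $D_{\min}$ is achievable.

Expanding $xx^*-I$ in the basis gives $B(x)=\sum_jQ_j(x)B_j$, where
$$B_j=K^{1/2}E_jK^{1/2},\qquad (E_j)_{\lambda\lambda'}=\tfrac1n\operatorname{tr}(U_\lambda^*U_{\lambda'}H_j).$$
Summing squared entries shows that, for every $q\in\mathbb R^m$,
$$\operatorname{tr}K\Big(\sum_jq_jB_j\Big)^2=\sum_jw_jq_j^2. \tag{4}$$
Here $w_j$ is the Riemann sum of $w(\lambda_j)$ on the grid, and $w_j-w(\lambda_j)\to0$ uniformly.

Finally, let $\bar Y=Y/\sqrt{1+P}=\sqrt\rho X+\sqrt{1-\rho}\,N$. Then
$$I(X;Y)=n\log(1+P)-\mathrm{KL}(\bar Y\|\gamma)-\big(n-\mathbb E\|\bar Y\|^2\big). \tag{5}$$

## III. Main Results

Let $\varphi(r)=r-1-\log r$. For $D\ge D_{\min}$ define
$$C_*(D)=\log(1+P)-\min\Big\{\frac12\int_\Delta\varphi(1-\rho^2+\rho^2v):\ 0\le v\le1,\ \int_\Delta wv\le D-D_{\min}\Big\}. \tag{6}$$
Pointwise minimization of the Lagrangian gives a reverse water-filling solution. For $\mu\ge0$ put
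$$r_\mu(\lambda)=\max\Big\{1-\rho^2,\ \frac1{1+\mu w(\lambda)}\Big\},\qquad v_\mu=1-\frac{1-r_\mu}{\rho^2}. \tag{7}$$
Then $C_*(D)=\log(1+P)-\frac12\int_\Delta\varphi(r_\mu)$ at $D=D_{\min}+\int wv_\mu$. This distortion decreases continuously from $D_{\rm G}$ to $D_{\min}$ as $\mu$ goes from $0$ to $\infty$.

One may read $v(\lambda)$ as the sidelobe power at $\lambda$ relative to a Gaussian codebook, and $r(\lambda)$ as the same ratio at the receiver.

**Theorem 1.** *Consider a $\kappa$-regular target with $\alpha<1/2$ or $L=1$. Take $\zeta=1-2\alpha$ in the first case and $\zeta=1/(1+4\pi)$ in the second. For all $P>0$ and $D\ge D_{\min}$,*
$$C(D)\le C_*(D)+\frac\alpha2\log\frac1\zeta+c_\kappa\,\alpha^{13/12},$$
*where $c_\kappa$ depends only on $\kappa$.*

**Theorem 2.** *For every $\kappa\ge1$ and $\delta,\epsilon\in(0,1)$ there is $\alpha_0>0$ with the following property. Every $\kappa$-regular target with $\alpha\le\alpha_0$ and $f\le\alpha^{-\kappa}$ satisfies*
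$$|C(D)-C_*(D)|\le\epsilon\alpha$$
*for all $P>0$ and all $D\ge D_{\min}+\delta(D_{\rm G}-D_{\min})$.*

**Theorem 3.** *Suppose that $L=1$, or that $\Omega\subseteq\{0,\dots,L-1\}\times J$ for an interval $J$ with $L|J|\le1/8$. There is a constant $c$, depending only on $\Omega$, $L$ and a lower bound for $f$ on $\Omega$, such that for all $P>0$ and $\epsilon\in[0,1]$,*
$$\Big|C\big((1+\epsilon)D_{\min}\big)-\log(1+P)-\frac\alpha2\log\Big(\epsilon+\frac1{1+P}\Big)\Big|\le c .$$
*In particular, $C(D_{\min})=(1-|\Delta|/2)\log P+O(1)$ as $P\to\infty$.*

**Corollary 1.** *Let $L=1$ and replace the link in (1) by $Y_t=\sqrt P\,G_tX_t+N_t$. Here $G_t$ is the state $S_{t,0}$ normalized to unit variance, and is known to the receiver. For the codes of Definition 2, Theorem 3 still holds.*

**Remark 1.** Fix $P$ and let $D\le D_{\rm G}-\delta(D_{\rm G}-D_{\min})$. Every feasible $v$ in (6) has $\int_\Delta(1-v)\ge\delta\int w/|\Omega|$, which is at least a constant times $\alpha$. By Jensen's inequality the loss in (6) is then of order $\alpha$. Hence Theorem 2 determines the loss up to a factor $1+o(1)$. The constant $\alpha_0$ does not depend on $L$.

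**Remark 2.** Theorem 2 does not cover the endpoint $D_{\min}$. There, Theorem 1 gives the first-order converse, but achievability is proved only to within the constant of Theorem 3. The exponent $13/12$ and the area $1/8$ are not optimized.

## IV. Proof of Theorem 1

### A. Anti-Concentration of Quadratic Forms

**Lemma 2.** *Let $H_j$ be $m$ Hermitian matrices with $\operatorname{tr}H_iH_j=\mathbf 1\{i=j\}$ and $\sum_jH_j^2\preceq aI$, where $a<1/2$. Put $\zeta=1-2a$. For all $\tau_j\ge0$ and $b_j\in\mathbb R$,*
$$\mathbb E_\gamma\exp\Big(-\frac12\sum_j\tau_j(Q_j-b_j)^2\Big)\le\prod_j(1+\zeta\tau_j)^{-1/2}.$$

*Proof.* By continuity assume $\tau_j>0$. Let $A=\operatorname{diag}(1/\tau_j)$ and $H=\sum_jh_jH_j$ for $h\in\mathbb R^m$. Write the exponential as a Gaussian Fourier integral, and use $|\mathbb E_\gamma e^{\mathrm ix^*Hx}|=\det(I+H^2)^{-1/2}$. The left side is then at most
$$\frac{(\det A)^{1/2}}{(2\pi)^{m/2}}\int e^{-h^TAh/2}\det(I+H^2)^{-1/2}\,dh. \tag{8}$$

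Define $g(h)_j=\operatorname{tr}(H_j\arctan H)$, and let $\tan\theta_1,\dots,\tan\theta_n$ be the eigenvalues of $H$, with $|\theta_s|<\pi/2$. Bessel's inequality and $\theta^2\le-2\log\cos\theta$ give
$$\|g(h)\|^2\le\log\det(I+H^2). \tag{9}$$

By the Daleckii–Krein formula [17, Ch. V], the Jacobian $\mathcal J$ of $g$ represents the quadratic form $M\mapsto\sum_{s,t}d_{st}|M_{st}|^2$ on the span of the $H_j$. The entries are taken in an eigenbasis of $H$, and
$$d_{st}=\frac{\theta_s-\theta_t}{\tan\theta_s-\tan\theta_t}=\cos\theta_s\cos\theta_t\,\frac{\theta_s-\theta_t}{\sin(\theta_s-\theta_t)}\in[\cos\theta_s\cos\theta_t,\,1],$$
with the limiting value when $\theta_s=\theta_t$. Thus $0\prec\mathcal J\preceq I$.

Choose an orthonormal basis $M_j$ of the span that diagonalizes $\mathcal J$. It satisfies $\sum M_j^2=\sum H_j^2$. Concavity of the logarithm gives
$$\log\det\mathcal J\ge\sum_j\sum_{s,t}|(M_j)_{st}|^2\log(\cos\theta_s\cos\theta_t)\ge2a\sum_s\log\cos\theta_s=-a\log\det(I+H^2).$$
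Together with (9), this yields
$$\det(I+H^2)^{-1/2}\le e^{-\zeta\|g(h)\|^2/2}\det\mathcal J .$$

The map $u=Ah+\zeta g(h)$ has the positive definite Jacobian $A+\zeta\mathcal J$, so it is injective. Put $\Sigma=A+\zeta I$. The Cauchy–Schwarz inequality in each coordinate gives $u^T\Sigma^{-1}u\le h^TAh+\zeta\|g\|^2$. Moreover,
$$\det(A+\zeta\mathcal J)=\det\mathcal J\,\det(A^{1/2}\mathcal J^{-1}A^{1/2}+\zeta I)\ge\det\mathcal J\,\det\Sigma .$$
The integral in (8) is therefore at most
$$(\det\Sigma)^{-1}\int e^{-u^T\Sigma^{-1}u/2}du=(2\pi)^{m/2}(\det\Sigma)^{-1/2},$$
which proves the lemma. ∎

For our basis, (2) and Lemma 2 give, with $\zeta_n=1-2m/n$,
$$\mathbb E_\gamma\exp\Big(-\frac12\sum_j\tau_j(Q_j-b_j)^2\Big)\le\zeta_n^{-m/2}\prod_j(1+\tau_j)^{-1/2}. \tag{10}$$

If $L=1$, then (10) holds for every $m\le n$ with $\zeta_n=1/(1+4\pi)$. Indeed, the $H_j$ are then diagonal. The $Q_j$ are orthonormal linear functionals of the independent variables $|x_t|^2-1$, whose densities are at most one. Any $d$ such functionals have joint density at most $2^{d/2}$ [18]. Applying this to the indices with $\tau_j\ge4\pi$ bounds the left side of (10) by $\prod_j\min\{1,(4\pi/\tau_j)^{1/2}\}$, which suffices.

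### B. From the Estimation Error to Sidelobes

The excess error $e(x)$ grows only linearly in the large eigenvalues of $B(x)$, so it does not bound the quadratic form (4). The next lemma shows that the large eigenvalues can be described with little information.

**Lemma 3.** *Let the target be $\kappa$-regular and $n$ large. Suppose $\|X\|^2\le n$ and $\mathbb Ee(X)\le ms^2$, where $0<s\le2$. For every $\eta\in(0,1]$ there is a random vector $T\in\mathbb R^m$, generated from $X$, with*
$$\sum_jw_j\,\mathbb E(Q_j(X)-T_j)^2\le(1+2\eta)ms^2,\qquad I(X;T)\le c_\kappa\,m\,s^{1/3}/\eta .$$

*Proof.* Constants depend only on $\kappa$. Equip the Hermitian matrices with the inner product $\langle A,A'\rangle_K=\operatorname{Re}\operatorname{tr}KAA'$. By (4), the matrices $\hat B_j=B_j/\sqrt{w_j}$ are orthonormal.

Split $B(X)=B'+B''$, with $B'=\min(B,\eta)$ and $B''=(B-\eta)_+$. For $b>-1$ we have
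$$\min(b,\eta)^2\le(1+\eta)\frac{b^2}{1+b},\qquad (b-\eta)_+\le\frac2\eta\,\frac{b^2}{1+b}.$$
Since $K\succeq I/(1+\kappa)$, it follows that
$$\mathbb E\|B'\|_K^2\le(1+\eta)ms^2,\qquad \mathbb E\operatorname{tr}B''\le c\,ms^2/\eta. \tag{11}$$

Let $u_j=\langle B'',\hat B_j\rangle_K$, and let $\xi\sim\mathcal N(0,I_m)$ be independent of $X$. With $\sigma_0=s\sqrt\eta$, set $T_j=(u_j+\sigma_0\xi_j)/\sqrt{w_j}$. Then $\sqrt{w_j}(Q_j-T_j)=\langle B',\hat B_j\rangle_K-\sigma_0\xi_j$, so (11) gives the first claim.

For the second claim put $\Xi=\sum_j\xi_j\hat B_j$. Wick's formula and $K\preceq I$ give
$$\mathbb E\operatorname{tr}\Xi^4\le3\operatorname{tr}\Big(\sum_jE_j^2/w_j\Big)^2 .$$
By orthogonality of the $U_\lambda$, the matrix $\sum_jE_j^2/w_j$ is diagonal. Its entry at $\lambda$ is $\sum_{\lambda'}1/(nw_{j(\lambda-\lambda')})$, where $j(\delta)$ is an index with label $\pm\delta$. Since $nw_{j(\delta)}\ge N_n(\delta)/(1+\kappa)^3$, regularity gives $\mathbb E\operatorname{tr}\Xi^4\le cm$.

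Let $\mathcal E(\sigma)$ be the MMSE of $u$ given $u+\sigma\xi$. Let $\tilde X$ be a conditionally independent copy of $X$ given this observation, and mark the corresponding quantities with a tilde. By exchangeability,
$$\mathbb E\|\tilde u-u\|^2=2\mathcal E,\qquad \mathcal E=\sigma\,\mathbb E\langle\xi,\tilde u-u\rangle=\sigma\,\mathbb E\langle\Xi,\tilde B''-B''\rangle_K .$$
Since $\tilde B-B$ lies in the span of the $\hat B_j$,
$$\|\tilde B''-B''\|_K\le\|\tilde u-u\|+\|\tilde B'-B'\|_K .$$

Split $\Xi$ spectrally at modulus $\theta$. One part has operator norm at most $\theta$. The other has mean squared norm at most $cm/\theta^2$. Using (11),
$$\mathcal E\le c\sigma\Big[\frac{\theta ms^2}\eta+\frac{\sqrt m}\theta\big(\sqrt{\mathcal E}+\sqrt m\,s\big)\Big],\quad\text{hence}\quad \mathcal E\le cm\Big[\frac{\sigma\theta s^2}\eta+\frac{\sigma^2}{\theta^2}+\frac{\sigma s}\theta\Big].$$
The choice $\theta=(\sigma\eta/s^2)^{1/3}$ gives
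$$\mathcal E(\sigma)\le cm\big[(\sigma s)^{4/3}\eta^{-2/3}+\sigma^{2/3}s^{5/3}\eta^{-1/3}\big].$$
By the I-MMSE formula [19],
$$I(X;T)=\int_{\sigma_0}^\infty\mathcal E(\sigma)\,\sigma^{-3}d\sigma\le cm\,(s^{2/3}+s^{1/3})/\eta .$$
This proves the second claim, since $s\le2$. ∎

### C. Completion of the Proof

The claim is trivial for $D\ge D_{\rm G}$. The case $D=D_{\min}$ follows from the others by monotonicity of $C$ and continuity of $C_*$. So let $D-D_{\min}=\int wv_\mu>0$ with $\mu$ finite.

Take the inputs given by Lemma 1. By (3), $\mathbb Ee(X)\le ms^2$ with $s^2\to(D-D_{\min})/\alpha\le\alpha$. Let $T$ be given by Lemma 3, and put
$$\tau_j=\min\{\mu w_j,\ \rho^2/(1-\rho^2)\}.$$

Given $X$, the variable $Q_j(\bar Y)$ has mean $\rho Q_j(X)$ and variance $2\rho(1-\rho)\|H_jX\|^2+(1-\rho)^2$. The average of this variance over a pair is at most $1-\rho^2$. Therefore
$$\sum_j\tau_j\,\mathbb E\big(Q_j(\bar Y)-\rho T_j\big)^2\le(1-\rho^2)\sum_j\tau_j+\rho^2\mu(1+2\eta)ms^2 .$$
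Apply the Donsker–Varadhan inequality conditionally on $T$, using (10) with $b=\rho T$. Removing the conditioning costs $I(\bar Y;T)\le I(X;T)$. Hence
$$\mathrm{KL}(\bar Y\|\gamma)\ge\frac12\sum_j\big[\log(1+\tau_j)-(1-\rho^2)\tau_j\big]-\frac{\rho^2\mu}2(1+2\eta)ms^2-\frac m2\log\frac1{\zeta_n}-\frac{cms^{1/3}}\eta .$$

Divide by $n$ and let $n\to\infty$. The weights $\tau_j$ converge to $\tau=1/r_\mu-1$, which equals $\mu w$ wherever $v_\mu>0$. Thus $\mu ms^2/n\to\int\tau v_\mu$. We also have $\log(1+\tau)-\tau r_\mu=\varphi(r_\mu)$ and $\rho^2\tau v_\mu\le\tau r_\mu\le1$. It follows that
$$\liminf_n\frac1n\mathrm{KL}(\bar Y\|\gamma)\ge\frac12\int_\Delta\varphi(r_\mu)-\eta\alpha-\frac\alpha2\log\frac1\zeta-\frac{c\,\alpha^{7/6}}\eta .$$
Taking $\eta=\alpha^{1/12}$ and using (5) completes the proof. ∎

## V. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound we steer a Brownian motion so that its sidelobes end with prescribed variances. Throughout, $\alpha$ is small and $n$ is large.

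### A. A Moment Estimate

Let $(W_s)_{0\le s\le1}$ be a Brownian motion in $\mathbb C^n$ with $W_1\sim\gamma$. A *letter* is a matrix $H_j$, or a matrix $U_\lambda/\sqrt n$ or $U_\lambda^*/\sqrt n$ with $\lambda\in\Omega_n$. Its *index* is $j$ or $\lambda$. A *form* of length $r$ is a variable $W_s^*A_1\cdots A_rW_{s'}$ with letters $A_i$, from which the mean is subtracted if $r\le2$. It is *long* if $r\ge2$.

**Lemma 4.** *Consider a product of forms in which each of $p$ indices occurs in exactly two letters. Suppose that the forms are connected through shared indices and that $q$ of them are long. Multiply by deterministic coefficients of modulus at most one, and sum over all indices. The expectation is at most $c_p\,\alpha^{q/2}m$ in modulus.*

*Proof.* Wick's formula writes the expectation as a sum over permutations of the forms. Each cycle contributes the trace of the product of its letters, times a factor in $[0,1]$. Centering removes the permutations that fix a form of length at most two.

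Fix a permutation with $z$ cycles. A trace of $r$ letters has modulus at most $2^rn^{1-r/2}$, and vanishes unless a signed sum of their labels is zero.

The graph whose vertices are the cycles and whose edges are the indices is connected. Choose a spanning tree. The $p-z+1$ indices outside the tree have at most $m$ values each. Removing leaves one at a time shows that each tree index then has only $O_p(1)$ values with nonzero contribution. The permutation therefore contributes at most
$$c_p\,n^{z-p}m^{p-z+1}=c_p\,(m/n)^{p-z}m .$$

A cycle containing $q'$ long forms has at least $2+q'$ letters. For $q'\le1$ this is due to the centering, and for $q'\ge2$ it follows from $2q'\ge2+q'$. Summing over the cycles gives $2p\ge2z+q$, that is, $p-z\ge q/2$. ∎

### B. The Input Distribution

Fix numbers $v_j\in[\underline v,1]$ with $\underline v>0$, and put $\beta_j=1-v_j$. In Sections V-B to V-D, constants depend only on $\underline v$ and $\kappa$.

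The process $q_j(s)=W_s^*H_jW_s-s\operatorname{tr}H_j$ is a martingale with $\mathbb Eq_j(s)^2=s^2$. Define
$$\theta_j(s)=-\int_0^s\frac{\beta_j\,dq_j(\sigma)}{1-\beta_j\sigma^2},\qquad M_s=\sum_j\theta_j(s)H_j,\qquad V_s=W_s+\int_0^sM_\sigma W_\sigma\,d\sigma .$$
Integration by parts writes $\theta_j(s)$ as a combination of the forms $q_j(\sigma)$ with bounded coefficients. Lemma 4 therefore applies to expressions containing the $\theta_j$.

The Itô isometry gives $\mathbb E\theta_j(s)^2=\beta_j^2s^2/(1-\beta_js^2)$. It also shows that
$$\xi_j:=q_j(1)+\int_0^12s\,\theta_j(s)\,ds=\int_0^1\frac{v_j\,dq_j(\sigma)}{1-\beta_j\sigma^2}$$
has mean zero and variance $v_j$. Expanding $Q_j(V_1)$ gives
$$Q_j(V_1)-\xi_j=2\operatorname{Re}\int_0^1\sum_i\theta_i(s)\big(W_1^*H_jH_iW_s-s\mathbf 1\{i=j\}\big)ds+\int_0^1\!\!\int_0^1W_s^*M_sH_jM_{s'}W_{s'}\,ds\,ds' .$$
Each term contains one long form. Squaring, summing over $j$, and applying Lemma 4 with $q=2$ yields
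$$\sum_j\mathbb E\big(Q_j(V_1)-\xi_j\big)^2\le c\,\alpha m. \tag{12}$$

Let $a^2=\mathbb E\|V_1\|^2/n$. The term $j=0$ of (12) gives $|a^2-1|\le c\alpha$. The channel input is $X=V_1/a$. It satisfies $\mathbb E\|X\|^2=n$ and $\mathbb E\|X-V_1\|^2\le c\alpha m$.

### C. Distortion Analysis

We have $\mathbb EQ_j(X)^2\le a^{-4}\mathbb EQ_j(V_1)^2$ and $w_j\le m/n$. Thus (4) and (12) give
$$\mathbb E\operatorname{tr}KB(X)^2\le\sum_jw_jv_j+c\,\alpha^{3/2}m .$$

Each entry of $B(V_1)$ is a combination of terms with one long form, possibly multiplied by one or two $\theta$'s. For even $p$, Lemma 4 with $q=p$ gives $\mathbb E\operatorname{tr}B(V_1)^p\le c_p\alpha^{p/2}m$. The same bound holds for $B(X)=a^{-2}B(V_1)+(a^{-2}-1)K$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}|B(X)|^3\le c\alpha^{3/2}m$.

Since $B\succeq-K$ and $f\le\alpha^{-\kappa}$, every eigenvalue $b$ of $B$ satisfies $1+b\ge1/(1+\alpha^{-\kappa})$. Treating $b\ge-1/2$ and $b<-1/2$ separately gives
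$$\frac{b^2}{1+b}\le b^2+2|b|^3+(1+\alpha^{-\kappa})(2b)^p .$$
Take an even $p\ge2\kappa+3$. By (3),
$$\mathbb E\operatorname{mmse}_n(X)\le\operatorname{tr}K+\sum_jw_jv_j+c\,\alpha^{3/2}m. \tag{13}$$

### D. Rate Analysis

Put $\ell(s)=\frac12\sum_j\varphi(1-\beta_js^2)$. Then $\ell'(s)=s\sum_j\mathbb E\theta_j(s)^2\le cm$. Lemma 4 with $q=1$ gives
$$\big|\mathbb E\|M_sW_s\|^2-\ell'(s)\big|\le c\sqrt\alpha\,m .$$
The relative entropy of a Brownian motion with adapted drift is at most the energy of the drift [14]. In our normalization this reads
$$\mathrm{KL}\big(V_{[0,s]}\,\|\,W_{[0,s]}\big)\le\int_0^s\mathbb E\|M_\sigma W_\sigma\|^2d\sigma\le\ell(s)+c\sqrt\alpha\,m. \tag{14}$$

In the other direction, use the Donsker–Varadhan inequality and (10), with $b=0$ and $\tau_j=1/v_j-1$. Together with (12), they give
$$\mathrm{KL}(V_1\|\gamma)\ge\ell(1)-c\sqrt\alpha\,m .$$
So the endpoint accounts for nearly all the relative entropy of the path. By the chain rule, for $0<s<1$, the conditional relative entropy of $V_s$ given $V_1$ from the Brownian bridge law $\mathcal{CN}(sV_1,s(1-s)I)$ is at most $c\sqrt\alpha\,m$.

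Talagrand's inequality [20] states that the squared Wasserstein distance from $\mathcal{CN}(x,\sigma^2I)$ is at most $\sigma^2$ times the relative entropy. Apply it conditionally on $V_1$, and then replace $V_1$ by $X$. This gives a coupling, with $N\sim\gamma$ independent of $X$, in which
$$A=\sqrt s\,X+\sqrt{1-s}\,N,\qquad A'=V_s/\sqrt s,\qquad \mathbb E\|A-A'\|^2\le c\sqrt\alpha\,m .$$

For $0<\beta<1$ and an independent $N'\sim\gamma$, we use the standard smoothing inequality
$$\mathrm{KL}\big(\sqrt\beta A+\sqrt{1-\beta}\,N'\,\big\|\,\gamma\big)\le\mathrm{KL}(A'\|\gamma)+\frac\beta{1-\beta}\,\mathbb E\|A-A'\|^2. \tag{15}$$
To see this, note that the pair $\big(A',\,N'+\sqrt{\beta/(1-\beta)}(A-A')\big)$ has relative entropy from $\gamma\otimes\gamma$ at most the right side, by the chain rule and convexity. Then apply the map $(x,y)\mapsto\sqrt\beta x+\sqrt{1-\beta}\,y$.

If $s:=\rho+\alpha^{1/4}<1$, take $\beta=\rho/s$. The vector on the left of (15) then has the law of $\bar Y$. By (14), (15) and $\ell'\le cm$,
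$$\mathrm{KL}(\bar Y\|\gamma)\le\ell(\rho)+c\,\alpha^{1/4}m. \tag{16}$$
If $\rho+\alpha^{1/4}\ge1$, then (16) follows from (14) and
$$\mathrm{KL}(\bar Y\|\gamma)\le\mathrm{KL}(X\|\gamma)\le\mathrm{KL}(V_1\|\gamma).$$
The constant in (16) does not depend on $P$.

### E. Completion of the Proof

By monotonicity we may assume $D\le D_{\rm G}$. Let $v_\mu$ be optimal in (6). Choose $\eta\in(0,1)$ with $-\log(1-\eta)\le\epsilon$, and set
$$v=(1-\eta)v_\mu+\eta\delta/2,\qquad v_j=v(\lambda_j).$$

Since $D-D_{\min}\ge\delta\int w$, we have $\int wv\le D-D_{\min}-\frac{\eta\delta}2\int w$. Regularity gives $\int w\ge\alpha^2/(\kappa(1+\kappa)^3)$. For small $\alpha$, this slack exceeds the error $c\alpha^{5/2}$ per symbol in (13). So the distortion constraint holds.

Next, $(1-\eta)r_\mu\le1-\rho^2+\rho^2v\le1$, which implies $\varphi(1-\rho^2+\rho^2v)\le\varphi(r_\mu)+\epsilon$. By (5), (16) and Lemma 1,
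$$C(D)\ge C_*(D)-\epsilon\alpha/2-c\,\alpha^{5/4}.$$
This proves the theorem for small $\alpha$. ∎

## VI. Proof of Theorem 3

Here $O(\cdot)$ has the dependence allowed in the theorem.

### A. Converse

Either $L=1$, or $\alpha\le2(2L-1)|J|<1/2$. In both cases Theorem 1 gives $C\le C_*+O(1)$.

Let $v$ be feasible in (6) at $D=(1+\epsilon)D_{\min}$, and put $r=1-\rho^2+\rho^2v$. Since $D_{\min}\le1$ and $\int w\le1$,
$$\int wr\le2\Big(\epsilon+\frac1{1+P}\Big).$$
Using $\varphi(r)\ge-1-\log r$ and Jensen's inequality for $\int_\Delta\log(wr)$,
$$\int_\Delta\varphi(r)\ge-\alpha\log\Big(\epsilon+\frac1{1+P}\Big)+\int_\Delta\log w-O(1).$$

The function $w$ is at least a constant times $|\Omega\cap(\Omega+\lambda)|$. The latter is piecewise linear in $\nu$ and has finitely many zeros on $\Delta$. Hence $\int_\Delta\log w\ge-O(1)$, and the upper bound follows.

### B. Achievability

We construct inputs whose sidelobes on $\Delta_n$ vanish exactly.

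*The chirp.* For $L\ge2$, let $\psi_t=e^{2\pi\mathrm iht^2/n}$, where $h$ is the integer nearest to $n/(4L)$. Then $U_{(l,\nu)}\psi$ is a constant phase times $\psi_te^{2\pi\mathrm i(\nu-2hl/n)t}$. For large $n$, the frequencies $\nu-2hl/n$ are distinct modulo one on the grid rectangle
$$\mathcal R=\{|l|<L,\ |\nu|\le3/(16L)\}\supseteq\Delta_n .$$
Consequently
$$(A\psi)^*(A'\psi)=\operatorname{tr}A^*A'\qquad\text{for }A,A'\in\operatorname{span}\{U_\lambda:\lambda\in\mathcal R\}. \tag{17}$$
Let $\chi$ be the even trapezoid that equals $1$ for $|\nu|\le1/(8L)$ and $0$ for $|\nu|\ge3/(16L)$.

For $L=1$, take $\psi\equiv1$ and $\chi\equiv1$, and let $\mathcal R$ contain all grid frequencies. Then (17) holds again.

Define
$$\mathcal T(A)=\frac1n\sum_{\lambda\in\mathcal R}\chi(\nu)\operatorname{tr}(U_\lambda^*A)\,U_\lambda,\qquad \Gamma(z)=\frac12\mathcal T(zz^*)\psi .$$
Since $\chi=1$ on $\Delta_n$, we have $\operatorname{tr}H\mathcal T(A)=\operatorname{tr}HA$ for $H\in\mathcal H$.

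The map $\mathcal T$ keeps $2L-1$ cyclic diagonals and convolves each with a kernel. The $\ell^1$ norm of this kernel is bounded uniformly in $n$, because $\chi$ has an absolutely convergent Fourier series. Hence there is $r_0>0$, independent of $n$, such that $\Gamma$ is $\frac14$-Lipschitz on $\{\|z\|_\infty\le2r_0\}$, in both $\ell^\infty$ and $\ell^2$.

*Encoding.* By (17), $\mathcal H\psi$ has real dimension $m$. Let $\mathcal S$ be its orthogonal complement in $\mathbb R^{2n}$, and let $\Pi$ be the projection onto $\mathcal S$. Draw $y$ uniformly from $\mathcal S\cap[-r_0/2,r_0/2]^{2n}$. By the contraction principle, the equation $z=y-\Gamma(z)$ has a unique solution with $\|z\|_\infty\le2r_0$. Transmit $X=\psi+z$.

For $H\in\mathcal H$, (17) gives
$$X^*HX=\operatorname{tr}H+2\operatorname{Re}(H\psi)^*y-\operatorname{Re}\operatorname{tr}H\mathcal T(zz^*)+z^*Hz=\operatorname{tr}H .$$
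Thus every $Q_j(X)$ vanishes. In particular $\|X\|^2=n$, $\Phi_X^*\Phi_X=I$ and $\operatorname{mmse}_n(X)=\operatorname{tr}K$.

*Rate.* Every central section of the unit cube has volume at least one [21]. Hence $h(y)\ge(2n-m)\log r_0$. The map $y\mapsto\Gamma(z(y))$ is $\frac13$-Lipschitz in $\ell^2$. So $y\mapsto\Pi X=y-\Pi\Gamma(z(y))$ is injective and shrinks distances by a factor no smaller than $2/3$. It follows that $h(\Pi X)\ge-O(n)$, and
$$I(X;Y)\ge h(\sqrt P\,\Pi X)-h(\Pi N)\ge(n-m/2)\log P-O(n).$$
By Lemma 1,
$$C(D_{\min})\ge(1-\alpha/2)\log P-O(1). \tag{18}$$

*Positive $\epsilon$.* Put $\epsilon'=\epsilon/(40L)$ and $X'=X+\sqrt{\epsilon'}A$, where $A$ is independent of $X$ and uniform on $\mathcal H\psi\cap[-\frac12,\frac12]^{2n}$. Since $X$ is a function of $\Pi X$,
$$h(X')=h(\Pi X)+h(\sqrt{\epsilon'}A)\ge\frac m2\log\epsilon-O(n).$$
Moreover $n\le\mathbb E\|X'\|^2\le(1+\epsilon')n$.

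From $\|\Phi_A\|\le\sqrt L\,\|A\|_\infty$ we get $\|B(X')\|\le3\sqrt{L\epsilon'}\le1/2$. Then (3) gives $\mathbb E\operatorname{mmse}_n(X')\le(1+18L\epsilon')\operatorname{tr}K$.

Dividing $X'$ by $\sqrt{1+\epsilon'}$ restores the power constraint and multiplies the MMSE by at most $1+\epsilon'$. The result is at most $(1+\epsilon)\operatorname{tr}K$. Therefore
$$C\big((1+\epsilon)D_{\min}\big)\ge\log P+\frac\alpha2\log\epsilon-O(1). \tag{19}$$
The larger of (18) and (19) gives the lower bound for $P\ge1$. For $P<1$ it follows from $C\ge0$. ∎

### C. Proof of Corollary 1

Lemma 1 holds with $I(X;Y|G)$ in place of $I(X;Y)$, as noted in Appendix A. For Gaussian noises with covariances $\Sigma_1\preceq\Sigma_2$ and any input, write $N_2=N_1+N_3$ with $N_3$ independent. Then
$$0\le I(X;X+N_1)-I(X;X+N_2)\le h(N_3)-h(N_1|N_2)=\log\frac{\det\Sigma_2}{\det\Sigma_1}.$$
Compare both links with the link whose gains are $\min(|G_t|,1)$. This shows that $I(X;Y|G)$ differs from the AWGN mutual information by at most $n\,\mathbb E\big|\log|G_1|^2\big|$, which is $n$ times an absolute constant. ∎

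## VII. Examples

### A. One Doppler Band

Let $L=1$, and let $f$ be constant on an interval of length $b\le1/2$. Then $\alpha=2b$, $D_{\min}=kb$ and $w(\nu)=k^3(b-|\nu|)$. For $0<u\le\rho^2/(1-\rho^2)$, formula (7) with $\mu=u/(k^3b)$ gives
$$C_*=\log(1+P)-b\Big[\frac{2+u}u\log(1+u)-2\Big],$$
$$D=kb+k^3b^2\Big[1-\frac1{\rho^2}\Big(1-\frac2u+\frac{2\log(1+u)}{u^2}\Big)\Big].$$

By Theorem 3, the pre-log at $D_{\min}$ is $1-b$. Block fading with $T=1/b$ has the same number of unknowns per symbol, but its pre-log is $1-b/2$ [7]. The block model thus underestimates the cost of sensing by a factor of two.

### B. Equal Marginals, Different Pre-Logs

Let $L=1$, let $q\ge3$ be an integer, and put
$$\Omega_1=\Big[0,\frac1q\Big]\cup\bigcup_{i=1}^{q-1}\Big[\frac iq,\frac iq+\frac1{q^2}\Big].$$
Let $\Omega_2$ be an interval of the same measure, which is less than $2/q$. Give $f$ the same constant value on each set.

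The two fading processes have the same marginal law and the same $D_{\min}$. However, $\Omega_1-\Omega_1$ is the whole circle. The pre-log at $D_{\min}$ is therefore $1/2$ for $\Omega_1$, and greater than $1-2/q$ for $\Omega_2$. By Corollary 1, the same holds when this fading also acts on the communication link.

### C. A Rectangular Target

For $L$ delays and Doppler width $b$, with $Lb\le1/8$, the pre-log at $D_{\min}$ is $1-(2L-1)b$. A pilot surrounded by a data-free guard region of shape $\Delta$, as in embedded-pilot schemes [16], gives up $2(2L-1)b$ degrees of freedom. The scheme of Section VI gives up half as many, because it reserves only the real subspace $\mathcal H\psi$.

## VIII. Conclusion

For the stationary Gaussian targets treated here, the cost of sensing is set by the difference set of the delay-Doppler support. It is given to first order by reverse water-filling for regular targets of small spread, away from $D_{\min}$. At $D_{\min}$ it equals $|\Delta|/2$ degrees of freedom for flat or sufficiently underspread targets. First-order achievability at $D_{\min}$, larger spreads and multiple antennas remain open.

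## Appendix A: Proof of Lemma 1

*Comparison with the cyclic model.* For a fixed codeword $x$, both models have the form $Z=\Phi S+N'$. In (1), the covariance $R$ of $S$ is Toeplitz on each tap. In the cyclic model it is circulant, and $\Phi$ differs in at most $L-1$ rows. In both cases the error covariance is $\Sigma=(I+R\Phi^*\Phi)^{-1}R$, with $0\preceq\Sigma\preceq R$. We use two facts.

First, a change of bounded rank in $R$ or $\Phi$ changes $\Sigma$ by bounded rank, by the resolvent identity. It therefore changes $\operatorname{tr}\Sigma$ by $O(1)$, uniformly in $x$.

Second, add to $S$ independent stationary components of total variance $\delta$ per time step. This does not decrease $\operatorname{tr}\Sigma$. The original estimator $R\Phi^*(I+\Phi R\Phi^*)^{-1}$ has squared norm at most $\|R\|/4$. Keeping that estimator shows that the increase is at most $\delta(2n+\|R\|\,\|x\|^2/2)$.

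Now choose trigonometric polynomials $f^+(l,\cdot)\ge f(l,\cdot)$ with $\int(f^+-f)\le\delta$. For $f^+$, the Toeplitz and circulant covariances differ by bounded rank. Since $\delta$ is arbitrary, the true MMSE differs from $\operatorname{mmse}_n(x)$ by $o(1)(n+\|x\|^2)$, uniformly in $x$.

*Converse.* Fano's inequality gives $I(X;Y)\ge nR-o(n)$. Given $(M,Z)$, the state is Gaussian with the covariance $\Sigma$ of the realized codeword. This remains true if the encoder uses past echoes. Thus $\mathbb Ed_n\ge\mathbb E\operatorname{tr}\Sigma$, which settles the average criterion.

Since $\|\Sigma\|\le\max f$, the conditional variance of $d_n$ is at most $2\max f$ times its conditional mean. Hence $d_n\ge\operatorname{tr}\Sigma-o(n)$ with probability tending to one. As $\operatorname{tr}\Sigma/n$ is bounded, the maximal criterion also implies $\mathbb E\operatorname{tr}\Sigma\le nD+o(n)$.

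*Achievability.* Fix a large $n$ and scale $X$ by $1-\delta$. This multiplies the MMSE by at most $(1-\delta)^{-2}$. By the noise comparison in Section VI-C, it reduces the mutual information by at most $-2n\log(1-\delta)$.

Use i.i.d. copies of this block as the random coding distribution. The coding theorem with input costs [22, Ch. 3] gives codes of rate arbitrarily close to $I(X;Y)/n$. Every codeword meets the power constraint, and its average block MMSE is at most arbitrarily little above the expectation.

Estimate each block from its own echo, discarding the first $L-1$ samples. This adds $O(1)$ per block, by the rank bound. The optimal estimator does at least as well, and its distortion concentrates by the variance bound above. Both criteria are therefore met, up to an excess that vanishes as $n\to\infty$ and $\delta\to0$. A diagonal argument removes the excess.

For Corollary 1, the gain process has a spectral density and is therefore mixing. The ergodic theorem applies to the information density of the i.i.d. blocks given $G$, and the same proof holds with $I(X;Y|G)$. ∎

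## Appendix B: The Constant $\Lambda$

The set $\Omega_n$ is a union of a fixed number of discrete intervals, with lengths between $n_0$ and $An_0$ for a fixed $A$. Let $d(\lambda)$ be one plus the number of steps from $\lambda$ to the nearer end of its interval.

Shifting $\lambda$ and $\lambda'$ together within their intervals shows that $N_n(\lambda-\lambda')\ge\min\{d(\lambda),n_0\}\ge d(\lambda)/A$. The same holds with $d(\lambda')$. Hence
$$N_n(\lambda-\lambda')\ge d(\lambda)^{1/3}d(\lambda')^{2/3}/A .$$
The inner sum in Definition 3 is therefore at most $c\,(n_0/d(\lambda))^{1/3}$, and its square has bounded mean. So $\Lambda$ is bounded in terms of $A$ and the number of intervals.

For a rectangle, $N_n$ is at least the product of two single-interval counts. Applying the bound in each coordinate shows that $\Lambda$ is at most an absolute constant. ∎
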